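# A Dichotomy for Mean-Risk Project Selection with Independent Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the selection of projects with independent, bounded and otherwise arbitrary returns. A portfolio is valued at its mean return less the risk term $\int h(F(x))\,dx$, where $F$ is the distribution function of its return and $h$ is continuous with $h(0)=h(1)=0$. This family contains the mean-Gini model, conditional value-at-risk and the other spectral criteria. We prove that the risk term is submodular in the set of selected projects, in every instance, if and only if either $h=0$, or $h''<0$ and $-1/h''$ is concave.

The same condition determines the complexity of unconstrained selection. When it holds, polynomially many portfolio evaluations suffice, even with prerequisites and nonnegative deterministic synergies. This gives an exact pseudopolynomial algorithm for the mean-Gini model. When it fails, and $h$ is locally a difference of concave functions, every algorithm that works from portfolio values needs $\Omega(2^n/\sqrt n)$ evaluations for $n$ projects. Finally, two problems with explicit data are strongly NP-hard: unconstrained selection under conditional value-at-risk, and mean-Gini selection under a cardinality constraint.

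*Key words and phrases:* project selection with uncertain returns; mean-Gini model; spectral risk measure; submodularity; computational complexity.

## 1 Introduction

A manager who selects risky projects needs a criterion that ranks uncertain returns sensibly and that can be optimized. These requirements often conflict. The mean less a multiple of the standard deviation is convenient to optimize, but it can prefer a portfolio that earns less in every state. The spectral criteria of Acerbi (2002), which are the risk averse cases of the dual theory of Yaari (1987), respect stochastic dominance. However, they depend on the whole distribution of total return.

Hall et al. (2009) discuss this conflict. They observe that the mean-Gini model of Shalit and Yitzhaki (1984) need not be easy to optimize, and that Ringuest et al. (2004) solve it by enumeration. They also set rank-dependent models aside on computational grounds. Their own satisficing model uses exponential certainty equivalents, which add over independent projects. Mu et al. (2024) show that every monotone additive statistic is a mixture of such certainty equivalents. Hence, further tractable criteria must rely on a weaker structure than additivity.

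The natural candidate is submodularity: a project adds less risk to a larger portfolio. Atamtürk and Narayanan (2008) use the submodularity of the standard deviation of an independent sum to describe the convex lower envelope of a mean-risk objective. Their result covers spectral criteria when returns are normal. For other distributions, submodularity can fail. Özen et al. (2011) study this issue for the related newsvendor cost, and identify classes of distributions for which it holds. Another line of work gives approximation schemes for utility and probability objectives (Li and Yuan 2013, De 2018). Wang and Yu (2026) study a different property, namely submodularity under pointwise maxima and minima of random variables.

In this paper, we allow all independent bounded returns, and ask which rank-dependent mean-risk criteria are submodular. Theorem 1 answers this question for continuous weighting functions. The boundary is not visible from risk aversion alone. For example, the expected worse of two independent draws of the total return has submodular risk, whereas the expected worst of three does not. Theorem 2 gives algorithms on the submodular side, for selection without a budget constraint. Theorem 3 shows that, under a regularity condition met by all spectral criteria, every criterion on the other side can hide an optimal portfolio among exponentially many tied ones. No method based on portfolio values can then avoid exponential search.

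The sufficiency of our condition follows quickly from an inequality of Latała and Oleszkiewicz (2000). The argument parallels the submodularity of the entropy of independent sums (Kaimanovich and Vershik 1983, Madiman 2008). The condition is known to be necessary for that inequality over arbitrary test functions (see Chafaï 2004). That converse does not apply here, because our test functions are translates of one distribution function and the inequality is integrated over all thresholds. Our main technical work is the proof of necessity and of the lower bound.

Section 2 describes the model and states the characterization. Section 3 proves sufficiency and gives the algorithms. Section 4 proves necessity. Section 5 contains the intractability results, and Section 6 concludes.

## 2 Mean-Risk Model for Project Selection

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of available projects. Project $i$ has net return $X_i$, and the existing business has return $Z$, which may be zero. These random variables are independent and bounded. For $S\subseteq N$, let $X_S=\sum_{i\in S}X_i$. A set function is *additive* if it has the form $\sum_{i\in S}\ell_i$.

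Fix a continuous function $h:[0,1]\to\mathbb R$ with $h(0)=h(1)=0$. The risk and the value of a return $X$ with distribution function $F_X$ are

$$R(X)=\int_{\mathbb R}h(F_X(x))\,dx,\qquad V(X)=\mathbb EX-R(X).$$

Adding a constant to $X$ leaves $R$ unchanged, and both functionals are positively homogeneous. If $h$ is absolutely continuous, then integration by parts gives

$$V(X)=\int_0^1F_X^{-1}(p)\,\bigl(1+h'(p)\bigr)\,dp. \tag{1}$$

The criterion is *spectral* if $h$ is concave and $h'\ge-1$. It is then consistent with second order stochastic dominance. The unconstrained selection problem is

$$\max_{S\subseteq N}\ V(Z+X_S). \tag{2}$$

An *evaluation* returns $V(Z+X_S)$ for one set $S$.

**Definition 1** A function $h$ is *admissible* on an open interval if it is affine there, or if it is twice continuously differentiable there, with $h''<0$ and $-1/h''$ concave. It is *regular* on the interval if it is a difference of two concave functions on every compact subinterval. When no interval is named, we mean $(0,1)$.

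Concave functions and twice continuously differentiable functions are regular.

**Theorem 1** *The inequality*

$$R(Z+X+Y)+R(Z)\le R(Z+X)+R(Z+Y) \tag{3}$$

*holds for all independent bounded $X,Y,Z$ if and only if $h$ is admissible. If $h$ is not admissible, then (3) fails for some finitely supported returns.*

Inequality (3) says that $S\mapsto R(Z+X_S)$ is submodular in every instance. Table 1 classifies several criteria.

| Criterion | $h(p)$ | $-1/h''$, up to scale | Admissible |
|---|---|---|---|
| Mean-Gini, $\lambda>0$ | $\lambda p(1-p)$ | $1$ | yes |
| Extended Gini, $r>1$ | $1-p-(1-p)^r$ | $(1-p)^{2-r}$ | iff $r\le2$ |
| Logarithmic weights | $-p\ln p$ | $p$ | yes |
| Power weights, $0<r<1$ | $p^r-p$ | $p^{2-r}$ | no |
| Exponential weights, $r>0$ | $\frac{1-e^{-rp}}{1-e^{-r}}-p$ | $e^{rp}$ | no |
| Conditional value-at-risk, $0<\beta<1$ | $\min\{p/\beta,1\}-p$ | undefined | no |

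Table 1: Classification of Some Mean-Risk Criteria.

## 3 Algorithm for Admissible Criteria

The following inequality is due to Latała and Oleszkiewicz (2000). We include a proof for completeness. Here, $\mathbb E_X$ averages over $X$ only.

**Lemma 1** *Let $h$ be admissible, and let $W\in[0,1]$ be a function of independent random variables $X$ and $Y$. Then*

$$\mathbb Eh(W)+h(\mathbb EW)\le\mathbb Eh(\mathbb E_XW)+\mathbb Eh(\mathbb E_YW).$$

Proof. The case $h=0$ is trivial, so let $w=-1/h''$. By continuity, we may assume that $W$ takes values in a compact subinterval of $(0,1)$. Put $U=W-\mathbb E_YW$, $W_t=\mathbb E_YW+tU$, and

$$K(t)=\mathbb Eh(\mathbb E_XW_t)-\mathbb Eh(W_t).$$

Since $\mathbb E_YU=0$, we have $K'(0)=0$. Also,

$$K''(t)=\mathbb E_Y\left[\mathbb E_X\frac{U^2}{w(W_t)}-\frac{(\mathbb E_XU)^2}{w(\mathbb E_XW_t)}\right].$$

By the Cauchy-Schwarz inequality, $(\mathbb E_XU)^2\le\mathbb E_X[U^2/w(W_t)]\,\mathbb E_Xw(W_t)$. By concavity, $\mathbb E_Xw(W_t)\le w(\mathbb E_XW_t)$. Hence $K''\ge0$, and $K(1)\ge K(0)$ is the required inequality. □

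**Proof of sufficiency in Theorem 1.** Apply Lemma 1 to $W=F_Z(x-X-Y)$. Then

$$\mathbb E_XW=F_{Z+X}(x-Y),\qquad\mathbb E_YW=F_{Z+Y}(x-X),\qquad\mathbb EW=F_{Z+X+Y}(x).$$

Integrate over $x$, and exchange the integral with the expectations. The remaining random shifts do not change the integrals, which gives (3). □

We now allow two kinds of interaction. A *prerequisite* requires that project $j$ be selected whenever project $i$ is. A *synergy* adds a deterministic amount $b_e\ge0$ when all projects of a listed bundle $e$ are selected.

**Theorem 2** *Fix an admissible $h$, and consider problem (2) with prerequisites and synergies.*

*(a) An optimal portfolio can be found with a number of evaluations that is polynomial in $n$.*

*Suppose also that the distributions are given as finite lists, that all data are rational, and that each return lies in an interval of length $\Lambda$.*

*(b) If $h$ is a rational polynomial and the outcomes are integers, then an optimal portfolio can be found in time polynomial in the input length and $\Lambda$.*

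*(c) If $h(p)$ can be computed within $\delta$ in time polynomial in $1/\delta$ and the length of $p$, then a portfolio within $\varepsilon\Lambda$ of optimal can be found in time polynomial in the input length and $1/\varepsilon$.*

Proof. The mean is additive up to a constant, the synergies are supermodular, and the risk is submodular. Hence, the objective is supermodular. The feasible sets are closed under union and intersection. Over such a family, given by its prerequisites, a submodular function can be minimized with polynomially many evaluations, and in polynomial time when its values are rational (Grötschel et al. 1988, Schrijver 2000). This proves (a).

In (b), the total return lies among at most $(n+1)\Lambda+1$ consecutive integers. Its distribution is found by convolution, and its risk is $\sum_{k\in\mathbb Z}h(F(k))$.

For (c), round every return down to a multiple of $\gamma$. By (1), each value changes by at most $(n+1)\gamma(1+2\max h)$. Choose $\gamma=\Theta(\varepsilon\Lambda/n)$ so that this is at most $\varepsilon\Lambda/4$. The rounded totals take $O(n^2/\varepsilon)$ values, so their objective can be computed within $\eta=\varepsilon\Lambda/(4n^2)$ in polynomial time.

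Subtracting $2\eta|S|(n-|S|)$ from the computed values raises each mixed second difference by $4\eta$, which restores supermodularity. The resulting function is within $\varepsilon\Lambda/2$ of the true objective, and we maximize it exactly. □

Several classical consequences of submodularity now hold for all independent bounded returns. The first supplies cutting planes under any constraints, including a budget.

**Corollary 1** *Let $h$ be admissible.*

*(a) Let $s$ denote the incidence vector of $S$. The convex hull of $\{(s,t):t\ge R(Z+X_S)\}$ is described by $0\le s\le1$ and*

$$t\ge R(Z)+\sum_{j=1}^n\bigl[R(Z+X_{S_j})-R(Z+X_{S_{j-1}})\bigr]s_{\sigma(j)}$$

*for all permutations $\sigma$, where $S_j=\{\sigma(1),\dots,\sigma(j)\}$. A most violated inequality is found by sorting $s$.*

*(b) The Shapley allocation of $R(X_N)$ charges no set $S$ more than $R(X_S)$.*

*(c) The largest maximizer of $u_\lambda(S)=\mathbb EX_S-\lambda R(Z+X_S)$ is nonincreasing in $\lambda\ge0$.*

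Proof. Parts (a) and (b) hold for every submodular function; see Edmonds (1970), Lovász (1983) and Shapley (1971).

For (c), we follow Topkis (1978). Since $h$ is concave, Jensen's inequality shows that $R(Z+X_S)$ is nondecreasing in $S$. If $S$ is optimal for $\lambda$ and $S'$ is optimal for $\lambda'\ge\lambda$, then

$$u_\lambda(S\cup S')-u_\lambda(S)\ge u_\lambda(S')-u_\lambda(S\cap S')\ge u_{\lambda'}(S')-u_{\lambda'}(S\cap S')\ge0.$$

Thus, $S\cup S'$ is optimal for $\lambda$. □

**Remark 1** Suppose that each return is specified only by a support interval and a subinterval containing its mean, as in the single scenario case of Hall et al. (2009). The distribution on the two endpoints with the smallest mean is second order dominated by every other candidate. This order is preserved by independent sums. Hence, for admissible spectral criteria, the results of this section apply to worst-case values after substituting these distributions.

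## 4 Necessity of Admissibility

We work with pieces of distribution functions. A *profile* is a nondecreasing, right-continuous function $F:\mathbb R\to[0,1]$ that is constant on each side of some bounded interval. For a bounded random variable $Y$, define

$$F^Y(x)=\mathbb EF(x-Y),\qquad\Delta_F(Y)=\int\bigl[h(F^Y(x))-h(F(x))\bigr]dx.$$

If $F=F_Z$, then $\Delta_F(Y)=R(Z+Y)-R(Z)$. Stretching $F$ horizontally by a factor $M$, and multiplying $Y$ by $M$, multiplies $\Delta$ by $M$.

A *ramp* is a profile that rises linearly between its two limits. Let $\omega$ be the modulus of continuity of $h$.

**Lemma 2** *Let $|Y|\le B$.*

*(a) If $F$ consists of profiles joined by flat stretches longer than $2B$, then $\Delta_F(Y)$ is the sum of their contributions.*

*(b) If $F$ is a ramp of length $L$ from $u$ to $v$, then $|\Delta_F(Y)+(h(v)-h(u))\mathbb EY|\le4B\,\omega(2B/L)$.*

Proof. Part (a) holds because $F^Y(x)$ depends only on the values of $F$ in $[x-B,x+B]$. In (b), $F^Y(x)=F(x-\mathbb EY)$ except within $B$ of the two corners, where the difference is at most $2B/L$. Also, $\int[h(F(x-c))-h(F(x))]\,dx=-c\,(h(v)-h(u))$. □

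Thus, long ramps *extend* a profile to any wider limits, including $0$ and $1$. This changes $\Delta_F(Y)$ by an arbitrarily small error and by a multiple of $\mathbb EY$. The multiple depends only on the old and new limits.

Next, we compute the interaction between two rare returns. Suppose that $h$ is regular. Then it has a second order Taylor expansion at every point of a set $\mathcal D$ of full measure. We write $h''$ for the coefficient in this expansion. It is locally integrable, and it omits any singular part of the distributional second derivative.

A *step profile* $G$ takes finitely many values. Let $d(y)$ be its jump at $y$. For functions $g,k$ and $b\in\{-1,1\}$, put

$$I_{g,k}(G,b)=\sum_yd(y)\Bigl\{k(G(y))\bigl[G(y)-G(y-b)\bigr]-g(G(y+b))+g(G(y))\Bigr\}.$$

**Lemma 3** *Let $G$ be a step profile with values in $\mathcal D$, and let $\xi,\xi'$ be independent Bernoulli variables with mean $\varepsilon$. For every sufficiently small fixed $a>0$, as $\varepsilon\to0$,*

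$$\Delta_G(a\xi+b\xi')-\Delta_G(a\xi)-\Delta_G(b\xi')=\varepsilon^2a\,I_{h',h''}(G,b)+o(\varepsilon^2). \tag{4}$$

Proof. Write $\nabla_aG(x)=G(x-a)-G(x)$. Then $G^{a\xi+b\xi'}=(1+\varepsilon\nabla_a)(1+\varepsilon\nabla_b)G$. By Taylor expansion at the finitely many values of $G$, the left side of (4) equals

$$\varepsilon^2\int\bigl[h'(G)\,\nabla_b\nabla_aG+h''(G)\,\nabla_aG\,\nabla_bG\bigr]dx+o(\varepsilon^2).$$

The first term integrates to $\int[h'(G(x+b))-h'(G(x))]\nabla_aG(x)\,dx$. Moreover, $\nabla_aG=-\sum_yd(y)\mathbf 1_{[y,y+a)}$. For small $a$, the functions $G(x)$ and $G(x\pm b)$ are constant on each interval $[y,y+a)$. Substitution gives (4). □

The next lemma is the central step. Its test profile combines one gradual rise with a long train of small jumps.

**Lemma 4** *Let $g,k$ be smooth on an open interval $J$. Suppose that $I_{g,k}(G,b)\ge0$ for $b=\pm1$ and all step profiles $G$ with values in $J$. Then $k=g'$. Moreover, either $k=0$ on $J$, or $k>0$ and $1/k$ is concave on $J$.*

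Proof. Fix $p<q$ in $J$. First, let $G$ rise from $p$ to $q$ in many equal jumps, all located in $(0,1)$. As their number grows, the cases $b=1$ and $b=-1$ give, after integration by parts,

$$\int_p^q(k-g')(t)\,(t-p)\,dt\ge0,\qquad\int_p^q(g'-k)(t)\,(q-t)\,dt\ge0.$$

Since $p$ and $q$ are arbitrary, $k=g'$. A single jump from $p$ to $q$, with $b=1$, gives $k(q)\ge0$.

Now take $b=1$, keep the rise from $p$ to $q$ inside $(0,1)$, and add a jump $\delta d_j$ at each integer $j$. Here $d_j\ge0$, only finitely many $d_j$ are nonzero, and $\delta>0$ is small. We keep $G(0)=p$, so $G(1)=q+\delta d_1$. As the rise is refined, its contribution tends to

$$\delta d_0\,[g(q)-g(p)]-(q-p)\,[g(q+\delta d_1)-g(q)].$$

The jumps at $0$ and $1$ contribute, respectively,

$$\delta d_0\bigl\{k(p)\,\delta d_0-g(q+\delta d_1)+g(p)\bigr\},$$

$$\delta d_1\bigl\{k(q+\delta d_1)(q-p+\delta d_1)-g(q+\delta d_1+\delta d_2)+g(q+\delta d_1)\bigr\}.$$

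A jump at $j\le-1$ contributes $\delta^2k(p)d_j(d_j-d_{j+1})+O(\delta^3)$. For $j\ge2$, the same holds with $k(q)$ in place of $k(p)$.

The terms of order $\delta$ cancel. Hence, the coefficient of $\delta^2$ is nonnegative:

$$\tfrac12(q-p)k'(q)d_1^2+k(p)d_0^2-k(q)d_0d_1+k(p)\sum_{j\le-1}d_j(d_j-d_{j+1})+k(q)\sum_{j\ge1}d_j(d_j-d_{j+1})\ge0.$$

Set $d_0=\alpha>0$ and $d_1=1$, and let $d_j$ decline linearly to zero over $K$ steps in each direction. As $K\to\infty$, the two sums tend to $-\alpha^2/2$ and $1/2$. Therefore,

$$k(p)\alpha^2-2k(q)\alpha+k(q)+(q-p)k'(q)\ge0\qquad\text{for all }\alpha>0. \tag{5}$$

If $k(p)=0$, then (5) forces $k(q)=0$. Thus, $\{k>0\}$ is empty or is an initial subinterval of $J$. On this subinterval, let $w=1/k$. Choosing $\alpha=k(q)/k(p)$ gives

$$w(p)\le w(q)+(p-q)w'(q).$$

Letting $p\uparrow q$ shows that $w''(q)\le0$. A concave function on a bounded interval is bounded above, so $k$ cannot approach zero. Hence, the subinterval is all of $J$. □

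**Lemma 5** *Let the open intervals $J_r$ increase to $J$. If $h_r$ is admissible on $J_r$ and $h_r\to h$ pointwise, then $h$ is admissible on $J$.*

Proof. The claim is clear if infinitely many $h_r$ are affine. Otherwise, write $h_r''=-c_r/w_r$, where $c_r>0$ and $w_r$ is positive, concave, and equal to one at a fixed point of $J$. On each compact subinterval, these functions are uniformly bounded above and away from zero, and are uniformly Lipschitz.

Pass to a subsequence on which they converge locally uniformly to a positive concave function $w$. Any fixed second difference of $h_r$ converges, so $c_r$ tends to a finite limit $c\ge0$. It follows that $h''=-c/w$. □

**Lemma 6** *Let $h$ be regular and not admissible on an open interval $J$, and let $p_0\in J$. Then there are $b\in\{-1,1\}$ and a step profile $G$, with values in $J\cap\mathcal D$, such that*

$$I_{h',h''}(G,b)>0\qquad\text{and}\qquad G(0-)<p_0<G(0).$$

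Proof. Let $\rho$ be a smooth probability density supported in $[-\sigma,\sigma]$, and let $J_\sigma=\{p:[p-\sigma,p+\sigma]\subset J\}$. By Lemma 5, we can choose $\sigma$ so small that $h*\rho$ is not admissible on $J_\sigma$, and $[p_0-2\sigma,p_0+2\sigma]\subset J_\sigma$.

Put $g=-h'*\rho$ and $k=-h''*\rho$. Since $g'=-(h*\rho)''$, the conclusion of Lemma 4 fails on $J_\sigma$. Hence, $I_{g,k}(G,b)<0$ for some $b$ and some step profile $G$ with values in $J_\sigma$.

Extend $G$ within $J_\sigma$ until $G(-\infty)<p_0-\sigma$ and $G(\infty)>p_0+\sigma$. Use $O(1/\delta)$ jumps of size at most $\delta$, each more than one unit from all other jumps. The old terms of $I_{g,k}$ do not change, and each new term is $O(\delta^2)$. Thus, $I_{g,k}(G,b)$ remains negative for small $\delta$. Now

$$I_{g,k}(G,b)=-\int I_{h',h''}(G-t,b)\,\rho(t)\,dt.$$

Therefore, $I_{h',h''}(G-t,b)>0$ for a set of $t\in[-\sigma,\sigma]$ of positive measure. Choose such a $t$ for which all values of $G-t$ lie in $\mathcal D\setminus\{p_0\}$. One jump of $G-t$ crosses $p_0$, and we translate it to the origin. □

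**Proof of necessity in Theorem 1.** Suppose that the continuous function $h$ is not admissible. By Lemma 5, some smoothing $h*\rho$ is not admissible on $(\sigma,1-\sigma)$. Apply Lemmas 6 and 3 to $h*\rho$. We obtain a step profile $G$ and two-point variables $X,Y$ for which

$$\Delta_G(X+Y)-\Delta_G(X)-\Delta_G(Y)>0,$$

where $\Delta$ is computed with $h*\rho$. This expression is an average, over $t$, of the same expression computed with $h$ and $G-t$. Hence, the latter is positive for some $t$.

Extend $G-t$ to a distribution function by Lemma 2. The multiples of the means cancel, so long ramps preserve the strict inequality. So does replacing the ramps by sufficiently fine staircases. The resulting finitely supported $Z$ violates (3). □

## 5 Intractability of the Remaining Criteria

One violation of submodularity does not make optimization difficult. We now show that violations can be combined to control the values of all portfolios at once.

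**Theorem 3** *Let $h\ne0$ be regular, and let $0\le m\le n$. There are independent, finitely supported returns $X_1,\dots,X_n$ and a function $\psi$ with $\psi(m)=0$ that have the following property. For every $f:2^N\to[0,1]$, some independent, finitely supported $Z$ satisfies*

$$V(Z+X_S)=f(S)-\psi(|S|)\qquad\text{for all }S\subseteq N. \tag{6}$$

*If $h$ is not admissible, then we can also require $\psi(k)\ge2$ for every $k\ne m$.*

### 5.1 Construction

For each nonempty $T\subseteq N$, define $z_T(S)=\mathbf 1[S\cap T=\emptyset]$ and $o_T=1-z_T$. The functions $o_T$ form a basis for the set functions that vanish at $\emptyset$. Let $\mathcal C$ be the cube of vectors $c=(c_T)$ with $1\le c_T\le3$.

**Definition 2** A function $Q(c,S)$ is *attainable in $J$* if, for every $\gamma>0$, there are independent, finitely supported $X_1,\dots,X_n$, an additive function $\ell$, and profiles $F_c$ with values in $J$, such that

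$$|\Delta_{F_c}(X_S)-\ell(S)-Q(c,S)|\le\gamma\qquad\text{for all }c\in\mathcal C,\ S\subseteq N.$$

We require that $F_c(x)$ be jointly continuous, and that the profiles agree outside one bounded interval. Neither the $X_i$ nor $\ell$ may depend on $c$.

We first place one small wave on a ramp for each set $T$. Selecting any project in $T$ averages that wave away.

**Lemma 7** *If $h$ is regular and not affine on the open interval $J$, then $\kappa\sum_Tc_To_T(S)$ is attainable in $J$ for some $\kappa\in\{-1,1\}$.*

Proof. Choose distinct odd primes $P_T$, with product $P$, and put $\tau_T=2\pi/P_T$. Let

$$X_i=\sum_{T\ni i}(P/P_T)\,U_{iT},$$

where the $U_{iT}$ are independent, and $U_{iT}$ is uniform on the $P_T$ integers closest to zero. Then $X_S$ has mean zero. Modulo $P_T$, it is zero if $S\cap T=\emptyset$, and uniform otherwise. Hence, its characteristic function at $\tau_T$ equals $z_T(S)$.

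Take an interval $[p_1-\delta,p_1+\delta]\subset J$, a smooth function $\chi:\mathbb R\to[0,1]$ with compact support in $(-\delta,\delta)$, and bounded amplitudes $\alpha_T$. These are specified below. Let $\bar F$ be the ramp that equals $p_1+x/L$ for $|x|\le\delta L$, and put

$$\phi(x)=\chi(x/L)\sum_T\alpha_T\cos(\tau_Tx),\qquad F_c=\bar F+\eta\phi'/L.$$

The functions $\phi,\phi',\phi''$ are bounded uniformly in $L\ge1$. Hence, $F_c$ is a profile with values in $J$ when $\eta>0$ is small.

Write $\phi_S(x)=\mathbb E\phi(x-X_S)$. For large $L$, the support of $\phi_S$ is far from the corners of the ramp. Therefore,

$$\Delta_{F_c}(X_S)=\Delta_{\bar F}(X_S)+W_S-W_\emptyset,$$

where

$$W_S=\int\left[h\Bigl(p_1+\frac{x+\eta\phi_S'(x)}L\Bigr)-h\Bigl(p_1+\frac xL\Bigr)\right]dx.$$

Only the corners contribute to $\Delta_{\bar F}(X_S)$. Since $\int[\mathbb E(x-X_S)^+-x^+]\,dx=\operatorname{Var}(X_S)/2$, one-sided expansions of $h$ give

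$$\Delta_{\bar F}(X_S)=\frac{h'_+(p_1-\delta)-h'_-(p_1+\delta)}{2L}\operatorname{Var}(X_S)+o(1/L).$$

The leading term is additive and does not depend on $c$.

For $|y|\le\delta$, the function $h(p_1+y)$ equals an affine function plus $\int(t-y)^+\nu(dt)$. Here, the finite signed measure $\nu$ is its distributional second derivative on $(-\delta,\delta)$. The affine part contributes nothing to $W_S$. Since $x+\eta\phi_S'(x)$ is increasing, we have, uniformly in real $y$,

$$\begin{aligned}\int\bigl[(y-x-\eta\phi_S'(x))^+-(y-x)^+\bigr]dx&=\max_x\bigl\{-\tfrac12(x-y)^2-\eta\phi_S(x)\bigr\}\\&=-\eta\phi_S(y)+\tfrac12\eta^2\phi_S'(y)^2+O(\eta^3).\end{aligned}$$

Also, $\phi_S(y)=\chi(y/L)\sum_T\alpha_Tz_T(S)\cos(\tau_Ty)+O(1/L)$, and the corresponding estimate holds for $\phi_S'$. Setting $y=Lt$ and integrating against $\nu$ gives

$$\begin{aligned}LW_S={}&-\eta\sum_T\alpha_Tz_T(S)\int\chi(t)\cos(\tau_TLt)\,\nu(dt)\\&+\frac{\eta^2}2\int\chi(t)^2\Bigl(\sum_T\alpha_T\tau_Tz_T(S)\sin(\tau_TLt)\Bigr)^2\nu(dt)+O(\eta^3)+O(1/L).\end{aligned}\tag{7}$$

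*Case 1: $h'$ has a jump in $J$.* Put $p_1$ at this jump, so that $\nu_0=\nu(\{0\})\ne0$. Take $\chi(0)=1$ and $\alpha_T=c_T$. The total variation of $\nu$ away from zero tends to zero with $\delta$. Choose $\delta$ small, then $\eta$ small, and then $L$ large. By (7), $L(W_S-W_\emptyset)/(\eta\nu_0)$ is uniformly as close as desired to $\sum_Tc_To_T(S)$.

*Case 2: $h'$ has no jump in $J$.* Since $h$ is not affine, we can fix $p_1,\delta,\chi$ such that $\nu_1=\int\chi^2d\nu\ne0$. Take $\alpha_T=\sqrt{c_T}/\tau_T$.

Wiener's theorem states that the Fourier transform of a finite signed measure without atoms has mean square tending to zero over $[-K,K]$ as $K\to\infty$ (Katznelson 2004). Hence, along some sequence $L\to\infty$, the transforms of $\chi\nu$ and $\chi^2\nu$ tend to zero simultaneously at all the frequencies $\tau_TL$ and all nonzero frequencies $(\tau_T\pm\tau_{T'})L$. Along this sequence, (7) becomes

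$$LW_S=\tfrac14\eta^2\nu_1\sum_Tc_Tz_T(S)+O(\eta^3)+o(1).$$

Choose $\eta$ small and then $L$ large. Now $-4L(W_S-W_\emptyset)/(\eta^2\nu_1)$ is uniformly as close as desired to $\sum_Tc_To_T(S)$.

Finally, stretch the profiles and the returns by $L/(\eta|\nu_0|)$ in Case 1, and by $4L/(\eta^2|\nu_1|)$ in Case 2. The $o(1/L)$ error from the corners remains negligible, because $L$ is chosen last. □

Next, we add a penalty for selecting a given pair of projects. The existing construction is placed inside one jump of a much wider profile.

**Lemma 8** *Let $G$ and $b$ be given by Lemma 6 for the interval $J$. If $Q$ is attainable in $(G(0-),G(0))$, then $Q+\lambda\mathbf 1[i,j\in S]$ is attainable in $J$, for all $i\ne j$ and $\lambda>0$.*

Proof. Take returns and profiles that attain $Q$ within $\gamma$. Extend each $F_c$ to have limits $G(0-)$ and $G(0)$, and call the result $H_0$. For every other jump $y$ of $G$, let $H_y$ be a ramp from $G(y-)$ to $G(y)$. By Lemma 2, sufficiently long ramps make $\sum_y\Delta_{H_y}(X_S)$ equal to $Q$ plus an additive function independent of $c$, within $2\gamma$.

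Choose $B$ such that $\sum_k|X_k|\le B$ and every $H_y$ is constant on each side of $[-B,B]$. For large $M$, let $G_M(x)=G(x/M)$. Form the continuous profile $H$ from $G_M$ by replacing its jump at $My$ with $H_y(\,\cdot-My)$, for every $y$. Its values lie in $J$.

With $a$ as in Lemma 3 and new independent variables $\xi,\xi'$, add $Ma\xi$ to project $i$ and $Mb\xi'$ to project $j$. Let $Y_S$ be the resulting addition to $X_S$. Then

$$\Delta_H(X_S+Y_S)=\Delta_{G_M}(Y_S)+\int\bigl[h(H^{X_S+Y_S})-h(G_M^{Y_S})\bigr]dx-\int\bigl[h(H)-h(G_M)\bigr]dx. \tag{8}$$

The functions $H^{X_S}$ and $G_M$ agree except within $2B$ of the points $My$. Since $Y_S$ takes at most four values, the first integrand in (8) vanishes outside a set whose measure is bounded independently of $M$. Moreover, $\Pr(Y_S\ne0)\le2\varepsilon$. Deleting $Y_S$ from this integral therefore changes it by $O(\omega(2\varepsilon))$, uniformly in $M$ and $c$. After the deletion, the two integrals combine to give

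$$\Delta_H(X_S)=\sum_y\Delta_{H_y}(X_S).$$

The term $\Delta_{G_M}(Y_S)$ does not depend on $c$. By (4), it equals an additive function plus

$$M\bigl(\varepsilon^2aI_{h',h''}(G,b)+o(\varepsilon^2)\bigr)\mathbf 1[i,j\in S].$$

Set $M=\lambda/(\varepsilon^2aI_{h',h''}(G,b))$. For small $\varepsilon$, the total error is at most $3\gamma$. □

**Proof of Theorem 3.** Let $\lambda=0$ if $h$ is admissible, and $\lambda=2^{n+3}$ otherwise. We first show that

$$Q(c,S)=\kappa\sum_Tc_To_T(S)+\lambda\binom{|S|}2$$

is attainable in $(0,1)$ for some sign $\kappa$. For $\lambda=0$, this is Lemma 7.

Suppose that $h$ is not admissible. Then some $p_0\in(0,1)$ has no neighborhood on which $h$ is admissible. Indeed, otherwise $\{h''=0\}$ and $\{h''<0\}$ would be open sets that partition $(0,1)$. One of them would be empty, and since concavity is a local property, $h$ would be admissible.

Put $J_0=(0,1)$. For $r=1,\dots,\binom n2$, apply Lemma 6 to $J_{r-1}$ and $p_0$ to obtain $G_r$, and put $J_r=(G_r(0-),G_r(0))$. Apply Lemma 7 in the last interval. Then apply Lemma 8 in reverse order, once for each pair of projects. This shows that $Q$ is attainable.

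We now remove the approximation error. Extend the profiles to distribution functions, and round the corresponding random variables up to a fine common grid. Rounding changes these continuous profiles uniformly little, and preserves continuity in $c$. We obtain finitely supported variables $Z_c$ such that

$$R(Z_c+X_S)-R(Z_c)=\ell(S)+\lambda\binom{|S|}2+\kappa\sum_T\bigl(c_T+e_T(c)\bigr)o_T(S).$$

Here, $\ell$ is additive and independent of $c$, and $e$ is continuous. By taking all errors small, we ensure that $|e_T(c)|\le1/2$.

Write $f(S)-f(\emptyset)=\sum_Tf_To_T(S)$. Möbius inversion gives $|f_T|\le2^n$. Put $\Gamma=2^{n+1}$ and $c_T^*=2-\kappa f_T/\Gamma$. The continuous map $c\mapsto c^*-e(c)$ sends $\mathcal C$ into itself. By Brouwer's theorem, $c+e(c)=c^*$ for some $c\in\mathcal C$.

Take this $Z_c$ as $Z$, and multiply all returns by $\Gamma$. Since $\sum_To_T(S)=2^n-2^{n-|S|}$, the value $V(Z+X_S)$ equals

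$$f(S)-\Gamma\left[\lambda\binom{|S|}2-\kappa\,2^{n-|S|+1}\right]$$

plus a constant and an additive function that does not depend on $f$. Adding suitable constants to the $X_i$, independently of $f$, and then to $Z$, gives (6) with

$$\psi(k)=\Gamma\left[\frac\lambda2(k-m)^2+\kappa\bigl(2^{n-m+1}-2^{n-k+1}\bigr)\right].$$

If $\lambda=2^{n+3}$ and $k\ne m$, then $\psi(k)\ge\Gamma(2^{n+2}-2^{n+1})\ge2$. □

### 5.2 Number of evaluations

**Corollary 2** *Let $h$ be regular, and consider deterministic or randomized algorithms that access the instance only through exact evaluations. Put $m=\lfloor n/2\rfloor$.*

*(a) If $h$ is not admissible, then any algorithm for (2) that uses at most $q$ evaluations succeeds with probability at most $(q+1)/\binom nm$ on some instance.*

*(b) Under the constraint $|S|=m$, the same bound holds for every $h\ne0$.*

Proof. Choose $S^*$ uniformly among the sets of size $m$, and apply Theorem 3 to $f(S)=\mathbf 1[S=S^*]$. In either problem, $S^*$ is the unique optimum. Until $S^*$ is evaluated, every answer is $-\psi(|S|)$. A deterministic algorithm therefore succeeds for at most $q+1$ choices of $S^*$. Averaging gives the bound for randomized algorithms. □

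Together with Theorem 2, this proves the dichotomy: *for regular $h$, problem (2) can be solved with polynomially many evaluations if and only if $h$ is admissible.*

The existing business is not essential to part (a). The $X_i$ do not depend on $S^*$, so $Z$ plus a large constant can be treated as one more project. Part (b) resembles known lower bounds for general submodular functions under size constraints (Svitkina and Fleischer 2011), but here the functions arise from independent returns under one fixed criterion.

### 5.3 Explicit distributions

The distributions in Theorem 3 may have very large supports. For two standard criteria, small instances are already difficult.

**Theorem 4** *With independent, explicitly listed returns, the following problems are strongly NP-hard:*

*(a) problem (2) with $h(p)=p(1-p)$ and the constraint $|S|=m$;*

*(b) problem (2) under conditional value-at-risk, at any fixed rational level $\beta\in(0,1)$.*

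Proof. Given numbers $a_{ie}\in\{0,1\}$ for $e=1,\dots,K$, define $Y_i\in\{0,\dots,K\}$ by its tail function

$$T_i(x)=\Pr(Y_i>x)=(K-e+a_{ie})/K,\qquad e-1\le x<e.$$

Let $\xi_i$ be Bernoulli with mean $\varepsilon$, with all variables independent. Put $W=\sum_{i\in S}\xi_iY_i$. For a graph on $N$, let $\mu(S)$ be the number of edges inside $S$.

(a) We reduce from Clique. Let $(a_{ie})$ be the incidence matrix of a graph with $K$ edges, and take $Z=0$ and $X_i=\xi_iY_i$. Then $V(W)=\int_0^\infty\Pr(W>x)^2dx$. For $x\ge0$, the quantities $\Pr(W>x)$ and $\varepsilon\sum_{i\in S}T_i(x)$ are at most $n\varepsilon$, and differ by at most $n^2\varepsilon^2$. Hence, for $|S|=m$, the value $V(W)$ is within $2n^4K\varepsilon^3$ of

$$\frac{\varepsilon^2}{K^2}\sum_{e=1}^K\Bigl(m(K-e)+\sum_{i\in S}a_{ie}\Bigr)^2.$$

This expression is a constant, plus an additive function, plus $2\varepsilon^2\mu(S)/K^2$. Subtract constants from the returns to cancel the additive function. With $\varepsilon=1/(4n^4K^3)$, the error is at most $\varepsilon^2/(2K^2)$. Thus, an optimal portfolio maximizes $\mu(S)$, and decides whether a clique of size $m$ exists.

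(b) We reduce from Independent Set in cubic graphs (Garey and Johnson 1979). Let the graph have $K/2$ edges, and let columns $e$ and $K+1-e$ of $(a_{ie})$ both be the incidence vector of edge $e$. Take $X_i=-\xi_iY_i$. Let $Z=0$ with probability $(1+\beta)/2$, and $Z=K$ otherwise. Put $\varepsilon=\beta/(2n^4K^3)$. The $\beta$-quantile of $Z-W$ is zero, so

$$V(Z-W)=-\frac{1+\beta}{2\beta}\,\mathbb EW-\frac{1-\beta}{2\beta}\,\mathbb E(W-K)^+.$$

The last expectation is within $n^4K\varepsilon^3$ of $\varepsilon^2\sum_{\{i,j\}\subseteq S}\mathbb E(Y_i+Y_j-K)^+$. Moreover,

$$\mathbb E(Y_i+Y_j-K)^+=\int_0^KT_i(x)T_j(K-x)\,dx=\frac{A+2\cdot\mathbf 1[ij\text{ is an edge}]}{K^2},$$

where $A=\sum_e(K-e)(e-1)+6(K-1)$. After adding suitable constants to the returns, maximizing the value is therefore equivalent to minimizing

$$\tfrac12A(|S|-m)^2+2\mu(S)$$

plus an error of absolute value at most $1/2$. The displayed expression is zero for an independent set of size $m$, and at least two otherwise.

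In both reductions, all data have polynomially bounded numerators over a polynomially bounded common denominator. □

## 6 Concluding Remarks

This paper identifies the continuous rank-dependent mean-risk criteria whose risk is submodular over independent bounded projects. Among regular criteria, these are exactly the ones for which unconstrained selection needs only polynomially many evaluations.

Our results offer several insights for managers whose projects have independent returns. First, the mean-Gini model with $\lambda\le1$ respects stochastic dominance and retains the submodular structure of the normal model, however skewed the returns are. Second, under an admissible criterion and without constraints, greater risk aversion only removes projects from the largest optimal portfolio. Third, a price on capital is an additive cost and preserves tractability, whereas a fixed number of projects does not.

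Several questions remain open. First, our dichotomy counts evaluations. We do not know whether every inadmissible spectral criterion is strongly NP-hard with explicit data. Second, it would be useful to identify forms of correlation that preserve submodularity. Finally, the inequalities of Corollary 1 should be tested computationally on problems with a budget.
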